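# Tight Worst-Case Bounds for Whittle Index Operator Allocation: A Cube-Root and a Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far from optimal the Whittle index policy can be when $M$ human operators assist $K$ semi-autonomous robots, in the model of Dahiya, Akbarzadeh, Mahajan and Smith. We assume that every robot satisfies their sufficient conditions for indexability, and that the per-step costs of unfinished robots lie within a fixed factor $c>1$ of one another. Let $\kappa=K/M$ and $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Up to constants depending only on $c$, the worst-case ratio of the policy's cost to the optimal cost is
$$1+\min\{\kappa,\;H^{1/3},\;H^{1/2}\kappa^{-1/4}\}.$$
If teleoperation never causes a fault, the same formula holds with $H^{1/4}$ in place of $H^{1/3}$, and deterministic robots attain it. Each lower bound comes from an explicit fleet. The upper bounds hold for heterogeneous robots with any number of tasks.

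## I. Introduction

When a few operators supervise many robots, a decision support system must choose which robots to assist. Dahiya et al. [1] model each robot as a sequence of tasks in which faults may occur, and treat the fleet as a restless bandit. They give conditions, checkable task by task, under which Whittle indices exist, and propose assisting the robots with the largest indices. In their simulations with up to four robots, this policy costs at most 1.13 times the optimum. They do not prove a performance bound.

We ask what the best possible bound is. With per-step costs in $[1,c]$, every policy is trivially within a factor $cH$ of optimal. For general restless bandits, the index policy can lose a factor of order $H$ despite indexability [2]. The answer for operator allocation lies strictly between a constant and $H$. Our contributions are the following.

1) We construct deterministic fleets on which the index policy loses a factor of order $H^{1/4}$. They use only the Type-1 transitions of [1], and they work with the cost values simulated there. If teleoperation can occasionally cause a fault, we obtain a loss of order $H^{1/3}$, still within the conditions of [1].

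2) We prove that neither construction can be improved, under the conditions of [1] and a bounded cost ratio. Those conditions, which were introduced to ensure that indices exist, therefore also give a performance guarantee.

3) Under the same assumptions, we determine the dependence on the number $\kappa$ of robots per operator. The worst-case ratio rises linearly, reaches a plateau, and then decays as $\kappa^{-1/4}$. It returns to a constant only when $\kappa$ is of order $H^2$.

### A. Background and Related Work

Other work on multi-robot assistance includes deterministic scheduling of operator assistance [3] and the routing of a supervisor who must travel to failed robots [4]. These papers use different models and policies.

Restless bandits and their index policy are due to Whittle [5], and the general problem is PSPACE-hard [6]. Weber and Weiss [7] prove asymptotic optimality for average reward under a global stability condition. See [8] for a survey. For finitely many arms, Liu and Zhao [9] bound the approximation factor of the index policy for identical channels. Guha, Munagala and Shi [10] give constant-factor policies for several average-reward classes. They also show that Whittle's policy can lose a factor linear in the number of arms in non-preemptive machine replenishment.

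The closest negative result is that of Ghosh et al. [2], whose indexable examples have a reward ratio of order $H$. In those examples a neglected arm drops out permanently, whereas a robot in [1] can always be recovered. The examples of [2] and [10] thus belong to other models. We know of no earlier determination of the worst-case ratio for the model of [1].

Our proofs borrow two ideas. Lemma 1 reads the conditions of [1] in terms of marginal work, a notion due to Niño-Mora [11]. Lemma 7 is a form of the classical lower bound on total completion time for parallel machines [12].

### B. Organization

Section II gives the model, and Section III states the results. Section IV constructs the two worst-case fleets. Section V discusses limitations. The upper bounds are proved in the Appendix.

## II. Multi-Robot Assistance Problem

### A. Model of the robots

We use the model of [1], and omit the robot's superscript when discussing a single robot. A robot has tasks $n=1,\dots,N$. Task $n$ has a normal state $z=(n,0)$ and a fault state $e=(n,1)$. The robot starts at $x_0=(1,0)$. The state $(N+1,0)$ is an absorbing goal $G$ with zero cost.

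The action is $a=0$ (autonomous, or passive) or $a=1$ (teleoperated, or active). In state $(n,s)$ under action $a$, the robot pays $C((n,s),a)$. It then moves to $(n+1,0)$ with probability $p^a_{ns}$, moves to $(n,1-s)$ with probability $q^a_{ns}$, and stays with the remaining probability $r^a_{ns}$.

We call a robot *safe* if $q^1_{n0}=0$ for all $n$, so that teleoperation never causes a fault. Both transition types studied in [1] are safe. In particular, a *Type-1* task has $p^1_{n0}=p^1_{n1}$ and $q^1_{n0}=q^1_{n1}=0$.

### B. The index policy

A fleet policy $\pi$ activates at most $M\le K$ robots at each step. Its cost is
$$J(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\sum_{k=1}^K C^k(X^k_t,A^k_t).$$
Let $J^*$ be the minimum cost. Allowing history-dependent policies does not change this minimum [13]. We write $\delta=1-\gamma$, $H=1/\delta$ and $\kappa=K/M$.

For one robot with per-step cost $C(x,a)+\lambda a$, let $V_\lambda$ be the value function and $\pi_\lambda$ the optimal policy, with ties resolved as passive. The robot is *indexable* if its passive set is nondecreasing in $\lambda$. Its Whittle index $w$ then satisfies
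$$\pi_\lambda(x)=1\iff w(x)>\lambda .$$
The index policy $\pi^I$ serves the $M$ robots with the largest positive indices, or all robots with positive index if there are fewer than $M$. Our results hold for every tie-breaking rule.

### C. Problem objective

We make five assumptions. The first three are the modelling assumptions of [1].

**(A1)** Given the actions, the robots move independently.

**(A2)** Faults can be repaired: $p^1_{n1}+q^1_{n1}>0$.

**(A3)** Faults persist without assistance: $p^0_{n1}=q^0_{n1}=0$.

**(A4)** Every task satisfies $\alpha_1(n)\ge0$ and $\beta_0(n)\ge-\delta$, where
$$\alpha_1(n)=1+\frac{\gamma q^1_{n0}}{1-\gamma r^1_{n1}}+\frac{\gamma q^0_{n0}\Big(\gamma r^1_{n0}+\frac{\gamma^2q^1_{n0}q^1_{n1}}{1-\gamma r^1_{n1}}-1\Big)}{(1-\gamma r^1_{n1})(1-\gamma r^0_{n0})-\gamma^2q^0_{n0}q^1_{n1}},$$
$$\beta_0(n)=\frac{\gamma(p^1_{n0}-p^0_{n0})+\gamma^2(p^0_{n0}r^1_{n0}-p^1_{n0}r^0_{n0})}{1-\gamma r^0_{n0}}.$$

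**(A5)** After a common rescaling, $1\le C(x,a)\le c$ for all $x\ne G$.

Theorem 1 of [1] states that a robot satisfying (A2)–(A4) is indexable.

**Problem 1.** Given $K,M,\gamma$ and $c$, determine the supremum $\mathcal R$ of $J(\pi^I)/J^*$ over fleets satisfying (A1)–(A5), and the supremum $\mathcal R_{\rm safe}$ over such fleets of safe robots.

## III. Worst-Case Ratio of the Index Policy

We first put (A4) in a usable form. For a fixed task and $a\in\{0,1\}$, define
$$\theta_a=\frac1{1-\gamma r^a_{n0}},\qquad f_a=\gamma q^a_{n0}\theta_a,\qquad d=\frac1{1-\gamma r^1_{n1}},\qquad \sigma=\gamma q^1_{n1}d,$$
$$\ell_a=\frac{\theta_a}{1-\sigma f_a},\qquad F_a=\frac{f_a}{1-\sigma f_a},\qquad F=\max\{F_0,F_1\}.$$
All of these are expected discounted quantities. Under action $a$, a visit to $z$ lasts $\theta_a$ steps and ends in a fault with weight $f_a$. A repair lasts $d$ steps and returns to $z$ with weight $\sigma$. If action $a$ is used at $z$ and every fault is repaired, the task has $\ell_a$ steps at $z$ and $F_a$ faults. Note that $\ell_a,d\ge1$ and $f_a,\sigma<1$.

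**Lemma 1.** Assumption (A4) is equivalent to requiring, for every task,
$$F_0d\le \ell_1+F_1d\qquad\text{and}\qquad f_1\le f_0+\delta\theta_0. \tag{1}$$

*Proof.* In the last term of $\alpha_1$, the bracket equals $-1/\ell_1$ and the denominator equals $1/(d\ell_0)$. Since $F_a=\gamma q^a_{n0}\ell_a$, we get $\ell_1\alpha_1=\ell_1+F_1d-F_0d$. Also, $\theta_1\beta_0=\gamma p^1_{n0}\theta_1-\gamma p^0_{n0}\theta_0$ and $\gamma p^a_{n0}\theta_a=1-f_a-\delta\theta_a$. Hence $\theta_1(\beta_0+\delta)=f_0+\delta\theta_0-f_1$. ∎

For $i\in\{3,4\}$, let
$$\Gamma_i=\min\{\kappa,\;H^{1/i},\;H^{1/2}\kappa^{-1/4}\}.$$

**Theorem 1.** Under (A1)–(A5), $J(\pi^I)/J^*=O(1+\Gamma_3)$. If all robots are safe, then $J(\pi^I)/J^*=O(1+\Gamma_4)$. The constants depend only on $c$.

*Proof.* See the Appendix. ∎

The lower bounds use the cost structure simulated in [1]: a step costs $\rho$ in a normal state and $\phi$ in a fault state, and teleoperation adds $\rho_T$. The values used there are $(\rho,\phi,\rho_T)=(2,4,0.75)$.

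**Theorem 2.** Fix $\phi>\rho>0$ and $\rho_T\ge0$. For all $K\ge M\ge1$ and $\gamma\in(0,1)$, the following fleets exist with these costs and satisfy (A1)–(A4):

(a) a fleet of deterministic Type-1 robots with $J(\pi^I)/J^*=\Omega(1+\Gamma_4)$;

(b) a fleet with $J(\pi^I)/J^*=\Omega(1+\Gamma_3)$.

The constants depend only on $\rho,\phi,\rho_T$.

*Proof.* See Section IV. ∎

Taking $(\rho,\phi,\rho_T)=(1,c,0)$ solves Problem 1 up to constants.

**Corollary 1.** For every fixed $c>1$, $\mathcal R=\Theta(1+\Gamma_3)$ and $\mathcal R_{\rm safe}=\Theta(1+\Gamma_4)$.

| Order of the worst-case ratio | All fleets | Safe fleets |
|---|---|---|
| $\kappa$ | $1\le\kappa\le H^{1/3}$ | $1\le\kappa\le H^{1/4}$ |
| $H^{1/3}$ (all), $H^{1/4}$ (safe) | $H^{1/3}\le\kappa\le H^{2/3}$ | $H^{1/4}\le\kappa\le H$ |
| $H^{1/2}\kappa^{-1/4}$ | $H^{2/3}\le\kappa\le H^2$ | $H\le\kappa\le H^2$ |
| $1$ | $\kappa\ge H^2$ | $\kappa\ge H^2$ |

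## IV. Two Worst-Case Fleets

Both fleets contain a few *blockers*, which need much assistance, and many *couriers*, which need little. The indices favour the blockers.

We scale costs so that $\rho=1$, and put $c=\phi+\rho_T$. Let $\varepsilon>0$ be a sufficiently small constant depending on the costs. Set $\nu=\lfloor\varepsilon\Gamma_4\rfloor$ for part (a) and $\nu=\lfloor\varepsilon\Gamma_3\rfloor$ for part (b). If $\nu<2$, the claim follows from $J(\pi^I)\ge J^*$. We therefore assume $\nu\ge2$, so that $\kappa,H\ge2/\varepsilon$ and $\gamma\ge1/2$.

### A. Three deterministic tasks

We use three Type-1 tasks, each completed by one step of teleoperation. They differ under autonomous operation:

- a *cruise* $\mathsf C$ is completed, $p^0_{n0}=1$;
- at a *gate* $\mathsf G$ the robot waits, $r^0_{n0}=1$;
- at a *hazard* $\mathsf H$ the robot faults, $q^0_{n0}=1$.

They satisfy (1), because $f_1=0$, $d=\ell_1=1$ and $F_0\le1$.

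**Lemma 2.** Consider a robot made of fewer than $H/(2c)$ such tasks.

(a) The normal state of a cruise has index $-\rho_T\le0$.

(b) If $\eta$ gates and hazards remain at a gate, counting that gate, then the index of its normal state satisfies $H/(2\eta)<w\le H/\eta$.

(c) Suppose a hazard is followed by $i-1$ further hazards and then a gate. Both states of the hazard have index
$$w_i=\frac{\gamma(\phi-1)}{1-\gamma^i}-\rho_T,$$
provided that $w_i$ is at least the index of that gate.

*Proof.* (a) Both actions give the same transition.

(b) Waiting forever costs $H$, so the passive action is optimal exactly when $V_\lambda=H$. Let $\lambda=H/\eta$. A trajectory that never finishes costs at least $H$. One that finishes at time $T$ costs at least $H(1-\gamma^T)+\lambda\eta\gamma^T=H$. Thus $w\le H/\eta$. At $\lambda=H/(2\eta)$, finishing without a pause costs at most $cN+H/2<H$.

(c) The two states have the same transitions, and their costs differ by $\phi-1$ under both actions. They therefore have the same index. In the fault state, the passive action is optimal exactly when $V_\lambda=\phi H$.

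From that state, take $j$ active steps and then remain passive. The cost minus $\phi H$ is
$$H(1-\gamma^j)\big(\lambda+\rho_T-\gamma(\phi-1)\big)\quad\text{if } j<i,\qquad H(1-\gamma^i)(\lambda-w_i)\quad\text{if } j=i.$$
For $\lambda<w_i$, the last expression is negative, so the state is active. At $\lambda=w_i$, the gate is passive, so $\pi_\lambda$ follows one of these plans. All the expressions are then nonnegative, so the state is passive. ∎

### B. Fleet 1: Safe teleoperation

Set
$$b=\nu^2,\qquad m=\lceil\sqrt\kappa/\nu^2\rceil,\qquad g=m\nu,\qquad B=\lceil 5b/(\phi-1)\rceil .$$
Then $B=\Theta(b)$, and
$$mb^2\le\sqrt\kappa\,\nu^2+\nu^4\le2\varepsilon^2H,\qquad g+m\le2(\sqrt\kappa+\nu)\le\kappa\le m^2b^2 .$$
With exponents denoting repetition, the fleet consists of
$$mM\text{ blockers }(\mathsf H^b\,\mathsf G\,\mathsf C^{m-1})^B\mathsf G^{4B}\qquad\text{and}\qquad gM\text{ couriers }(\mathsf G\,\mathsf C^{g+m-1})^B\mathsf G^{B}.$$
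Each remaining robot has a single cruise task. Every robot has $O(mb^2)$ tasks, so Lemma 2 applies when $\varepsilon$ is small. It gives three priority levels:

- the first $B$ gates of a blocker have indices in $(0,H/(4B))$;
- the first $B$ gates of a courier have indices in $(H/(4B),H/B)$;
- hazards have indices at least $(\phi-1)H/(2b)-\rho_T>H/B$, and these increase strictly along each run of hazards.

*Cost of the index policy.* The first $BT$ steps form $B$ rounds of length $T=mb+g+m$. Number the steps of a round from zero. The following invariant holds in the first round: by step $i$, at least $(i+1)M$ blockers have reached their next run of hazards (for $i<m$), and at least $(i+1)M$ couriers have reached their next gate (for $i<g$). None arrives before the round begins.

Given this invariant, a round has three phases.

1. For $mb$ steps, the blockers are taken through their hazards in batches of $M$. A batch is never interrupted, since its indices increase. Each batch then waits at a gate.
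2. For $g$ steps, the couriers are taken through their gates. Those served at step $mb+i$ reach their next gate at step $T+i$.
3. For $m$ steps, all couriers are cruising, so the blockers are taken through their gates. Those served at step $mb+g+i$ finish cruising at step $T+i$.

The invariant therefore holds in each of the $B$ rounds, and no courier finishes before time $Bmb$. Since $Bmb\le H/2$, the discount factor is at least $1/2$ until then. Hence
$$J(\pi^I)\ge gM\cdot Bmb/2 .$$

*Cost of a better policy.* Serve only robots at gates or hazards, give couriers priority, and leave no operator idle while such a robot waits. The couriers need $2BgM$ active steps in total. Each courier is thus stalled for at most $2Bg$ steps and finishes by time $O(Bg)$. Each blocker is stalled for at most $2Bg+m(Bb+5B)$ steps and finishes by time $O(Bmb)$. As $g^2=m^2b$,
$$J^*=O(MBg^2+MBm^2b+K)=O(MBm^2b).$$
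The ratio is $\Omega(g/m)=\Omega(\nu)$, which proves Theorem 2(a).

### C. Fleet 2: Teleoperation that can cause a fault

Now set $b=\nu^2$, $m=\lceil\sqrt\kappa/\nu\rceil$ and $g=m\nu$. Then
$$m\nu^3\le\sqrt\kappa\,\nu^2+\nu^3\le2\varepsilon^2H,\qquad g+m+1\le3(\sqrt\kappa+\nu)\le\kappa\le m^2b .$$
There are $(m+1)M$ blockers $\mathsf G^b$ and $gM$ couriers. The remaining robots again have one cruise task. A courier has a single task, with
$$q^0_{10}=r^1_{10}=q^1_{11}=0,\qquad q^1_{10}=q:=\frac{mb}{\gamma H},\qquad \gamma p^0_{10}=\frac1{mb}-\delta,\qquad \gamma p^1_{11}=\frac1{3b}-\delta .$$
For small $\varepsilon$ these define valid probabilities, with $p^1_{11}\ge1/(6b)$ and $gq\le m$. Left alone, a courier finishes slowly. One step of teleoperation completes its task, except that it causes a fault with probability $q$. We have $\theta_0=mb$, $d=3b$, $f_0=0$ and $f_1=\delta\theta_0$, so (1) holds.

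*Cost of the index policy.* At $\lambda=H/(3b)$, a courier has $V_\lambda(e)\ge\min\{\phi H,\lambda d\}=H$. Activating it at $z$ therefore costs more than $\gamma qH=mb$, which is the cost of never activating it. So $w(z)\le H/(3b)$. Every unfinished blocker has index above $H/(2b)$ by Lemma 2.

Before time $mb$, fewer than $mM$ blockers can have finished, so no courier is served. Hence
$$J(\pi^I)\ge gM\sum_{t<mb}\Big(1-\frac1{mb}\Big)^t\ge gM\cdot mb/2 .$$

*Cost of a better policy.* Assign $g$ couriers and $m+1$ blockers to each operator. The operator gives each courier one fixed slot among the first $g$ steps. It then completes the blockers, and finally repairs any faults one at a time.

The couriers cost $O(g^2)$ in their normal states, and the blockers cost $O(m^2b)$. Faults occur independently, each with probability at most $q$. Conditional on faulting, a courier finishes in expected time at most $g+(m+1)b+6b(1+gq)=O(mb)$. The expected number of faults per operator is at most $gq\le m$. Thus
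$$J^*=O(Mm^2b+K)=O(Mm^2b).$$
The ratio is again $\Omega(\nu)$, which proves Theorem 2(b). ∎

## V. Conclusions and Discussion

Under the conditions of [1] and a fixed cost ratio $c>1$, we have found the order of the worst-case loss of the index policy for every $K$, $M$ and $\gamma$. The order depends on $K$ and $M$ only through $K/M$, so enlarging the fleet and the staff in proportion does not remove the loss. The two exponents differ because a small risk of an operator-induced fault can depress the index of a robot that one step of assistance would usually finish.

The results have several limitations. The constants are not optimized, and the examples need long horizons, so they do not conflict with the simulations of [1] at $\gamma=0.99$. Theorem 1 uses (A4) itself, and makes no claim about robots that are indexable but violate it. Theorem 2 assumes that faults cost more than normal operation. Finally, the lower bounds concern the Whittle index policy, not every scalable policy.

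## Appendix

We assign each robot a size $\Psi(\lambda,y)$, in which assistance is priced at $\lambda$ and the price of each repair is capped at $y$. The cap prevents rare long repairs from dominating the estimate. We show that these sizes bound the optimal cost from below, and that they bound the waiting under $\pi^I$ from above.

Throughout, $\lesssim$ hides constants depending only on $c$. A single-robot policy may be randomized and history-dependent, so it can describe one robot's behaviour within a fleet. To *count* steps means to take their expected number, with weight $\gamma^t$ at time $t$.

### A. Preliminary Results

For a function $U$ on one robot's states, define the drift
$$D_aU(x)=U(x)-\gamma\,\mathbb E[U(X_{t+1})\mid X_t=x,A_t=a].$$
Let $s\le s'$ be stopping times, which may depend on the current action. Telescoping gives
$$\mathbb E\big[\gamma^sU(X_s)-\gamma^{s'}U(X_{s'})\big]=\mathbb E\sum_{s\le t<s'}\gamma^tD_{A_t}U(X_t). \tag{2}$$
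For task $n$, write $v=U(n+1,0)$, $\Delta_z=U(z)-v$ and $\Delta_e=U(e)-v$. Then
$$D_aU(z)=\delta v+\frac{\Delta_z-f_a\Delta_e}{\theta_a},\qquad D_1U(e)=\delta v+\frac{\Delta_e-\sigma\Delta_z}{d},\qquad D_0U(e)=\delta U(e). \tag{3}$$

Each count below is maximized by a deterministic stationary policy [13]. Checking the four such policies on a task gives the following bounds, valid under every policy:
$$\begin{array}{ll}\text{steps at $z$ with action $a$: }\le\ell_a,&\qquad\text{entries into $e$: }\le F,\\ \text{active steps at $e$: }\le Fd,&\qquad\text{all steps at $e$: }\le FH.\end{array}\tag{4}$$

For $\lambda\ge0$ and $0<y\le H$, define for each task
$$\omega(\lambda,y)=\min\{(1+\lambda)d,\,y\},\qquad \psi(\lambda,y)=\min_{a\in\{0,1\}}\big\{(1+\lambda a)\ell_a+F_a\,\omega(\lambda,y)\big\}.$$
Let $\Psi(\lambda,y)$ be the sum of $\psi(\lambda,y)$ over the robot's tasks, and put $\bar\Psi(\lambda,y)=\min\{\Psi(\lambda,y),y\}$. The function $\Psi$ is continuous and nondecreasing in both arguments, and $\Psi(\lambda,y)/y$ is nonincreasing in $y$.

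Let $\zeta$ be an independent time with $\Pr(\zeta>t)=\gamma^t$, common to all robots. Let $\tau$ be the number of times $t<\zeta$ at which the robot is unfinished. Let $S$ be the number of these at which it is active.

**Lemma 3.** Under every policy, $\bar\Psi(\lambda,y)\le5\,\mathbb E\min\{\tau+\lambda S,\,y\}$.

*Proof.* Define $U$ by $U(G)=0$, with $\Delta_z=\psi$ and $\Delta_e=\omega+\sigma\psi$ at each task. Then
$$\frac{\Delta_z-f_a\Delta_e}{\theta_a}=\frac{\psi-F_a\omega}{\ell_a}\le1+\lambda a,\qquad \frac{\Delta_e-\sigma\Delta_z}{d}=\frac\omega d\le1+\lambda .$$
Multiply $U$ by $\min\{1,y/\Psi\}$. Now $U(x_0)=\bar\Psi$ and $0\le U\le2y$. Since $\delta y\le1$, (3) gives $D_aU\le3(1+\lambda a)$. The drift at $G$ is zero.

Let $Y=\tau+\lambda S$, and let $s'$ be the first time with $\sum_{t\le s'}(1+\lambda A_t)\mathbf 1[X_t\ne G]>y$. By (2),
$$\bar\Psi\le3\,\mathbb E\min\{Y,y\}+2y\,\mathbb E\gamma^{s'}.$$
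Finally, $\mathbb E\gamma^{s'}=\Pr(Y>y)\le\mathbb E\min\{Y,y\}/y$. ∎

**Lemma 4.** If $\psi(\lambda,y)\le H/2$, then $F\omega(\lambda,y)\le2\psi(\lambda,y)$.

*Proof.* The first inequality in (1) gives $F_0\omega\le(1+\lambda)\ell_1+F_1\omega$, so $F_0\omega\le\psi$. If $a=1$ attains the minimum defining $\psi$, then also $F_1\omega\le\psi$.

Otherwise $\ell_0\le\psi\le H/2$. The second inequality in (1) then gives
$$1-\sigma f_1\ge(1-\sigma f_0)(1-\delta\ell_0)\ge(1-\sigma f_0)/2 .$$
Hence $F_1\le2(F_0+\delta\ell_0)$. Since $\delta\omega\le1$, we get $F_1\omega\le2\psi$. ∎

Call a robot *light at $\lambda$* if $\Psi(\lambda,H)\le H/(2c)$. For every robot and $\lambda\ge0$, the passive policy shows that $V_\lambda\le cH$. Consequently,
$$w(e)>\lambda\ \Longrightarrow\ (1+\lambda)d\le cH\ \Longrightarrow\ (1+\lambda)d\le c\,\omega(\lambda,H). \tag{5}$$

**Lemma 5.** Suppose a robot is light at $\lambda$.

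(a) If $w(e)\le\lambda$, then $\omega(\lambda,y)\ge y/(2c)$ for all $0<y\le H$.

(b) For $a=\pi_\lambda(z)$, we have $(1+\lambda a)\ell_a\le2c\,\psi(\lambda,H)$.

(c) Under every policy,
$$\mathbb E\sum_t\gamma^t(1+\lambda A_t)\,\mathbf 1[X_t\ne G,\ A_t=\pi_\lambda(X_t)]\le6c\,\Psi(\lambda,H).$$

*Proof.* Take $U=V_\lambda$. In a given task, use at $z$ the action attaining $\psi(\lambda,H)$. Repair faults if $(1+\lambda)d\le H$, and abandon them otherwise. This shows that $\Delta_z\le c\,\psi(\lambda,H)$. Summing over tasks, every normal state has value at most $H/2$.

(a) Here $H\le V_\lambda(e)\le c(1+\lambda)d+H/2$.

(b) We first show $\Delta_e\ge\sigma\Delta_z$. If $e$ is active, this follows from (3), because $D_1V_\lambda(e)\ge1\ge\delta v$. If $e$ is passive, then $\Delta_e\ge H/2\ge|\Delta_z|$. Now (3) gives
$$1+\lambda a\le D_aV_\lambda(z)\le\tfrac12+\Delta_z/\ell_a,$$
which proves (b).

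(c) By (4) and (b), state $z$ contributes at most $2c\,\psi(\lambda,H)$. State $e$ contributes at most $F(1+\lambda)d$ if it is active, and at most $FH$ if it is passive. By (5), part (a) and Lemma 4, the contribution is at most $4c\,\psi(\lambda,H)$ in either case. ∎

The next lemma applies to all robots, light or not. It limits how long a robot can hold an operator at a high index.

**Lemma 6.** Let $\lambda>0$. Suppose that, between stopping times $s$ and $s'$, a robot is activated only in states with index above $\lambda$. Then
$$\mathbb E\sum_{s\le t<s'}\gamma^tA_t\le\frac{cH}\lambda\,\mathbb E\gamma^s .$$

*Proof.* Let $U(x)$ be the count of active steps under $\pi_\lambda$ starting from $x$. Then $0\le U\le V_\lambda/\lambda\le cH/\lambda$, and $D_aU(x)=a$ for $a=\pi_\lambda(x)$. By (2), it suffices to show $D_0U\ge0$ at active states. This is clear at fault states.

Let $z$ be active, and put $\xi=1-\delta v\ge0$. If $e$ is active, (3) gives $\Delta_e=\xi d+\sigma\Delta_z$ and $\Delta_z=\xi(\ell_1+F_1d)$. Thus
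$$D_0U(z)=\delta v+\xi(\ell_1+F_1d-F_0d)/\ell_0 .$$
If $e$ is passive, then $\Delta_e=-v$ and $\Delta_z=\xi\theta_1-f_1v$. Thus
$$\theta_0D_0U(z)=\xi\theta_1+(f_0+\delta\theta_0-f_1)v .$$
Both expressions are nonnegative by (1). ∎

### B. A Lower Bound on the Optimal Cost

From now on, $\tau_k$ and $S_k$ refer to robot $k$ under an optimal fleet policy. Primes denote an independent copy of that run. Put
$$Z=\sum_k\mathbb E\tau_k,\qquad L=Z/M .$$
Then $Z\le J^*$ and $L\ge\kappa\ge1$.

**Lemma 7.** For every $h>0$,
$$\sum_k\mathbb E\min\{S_k,h\}\le\sqrt{2MZh},\qquad \sum_{j,k}\mathbb E\min\{S_j,hS'_k\}\le2MZ\sqrt h .$$

*Proof.* The capacity constraint gives $M\tau_k\ge\sum_{j:\tau_j\le\tau_k}S_j$. Summing over $k$ yields $\sum_{j,k}\min\{S_j,S_k\}\le2M\sum_k\tau_k$. The left side equals $\int_0^\infty|\{k:S_k>x\}|^2dx$.

Let $\chi(x)=\sum_k\Pr(S_k>x)$. Jensen's inequality gives $\int_0^\infty\chi^2\le2MZ$. The two sums in the lemma equal $\int_0^h\chi(x)\,dx$ and $\int_0^\infty\chi(x)\chi(x/h)\,dx$. Apply the Cauchy–Schwarz inequality to each. ∎

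Lemmas 3 and 7 together give
$$\sum_k\bar\Psi_k(\lambda,y)\lesssim Z\big(1+\sqrt{\lambda y/L}\big). \tag{6}$$

### C. Waiting under the Index Policy

Trajectories $X_t^k,A_t^k$ now refer to $\pi^I$. A robot *waits* when it has positive index but is not served. At such a step, exactly $M$ other robots are served, each with an index at least as large.

Let $W_k$ be the expected number of waiting steps of robot $k$, weighted by $\gamma^{2t}$. Let $W_k(x)$ be the part spent in state $x$. The squared discount will let us multiply functions of two robots. For $\mu\ge0$, let $P_j(\mu)$ be the maximum, over single-robot policies, of the count of active steps of robot $j$ in states with index above $\mu$. By Lemma 5(c),
$$P_j(\mu)\lesssim\frac{\Psi_j(\mu,H)}{1+\mu}\qquad\text{if $j$ is light at $\mu$.} \tag{7}$$

**Lemma 8.** For a fault state $e$ of robot $k$, and $j\ne k$,
$$\mathbb E\sum_t\gamma^{2t}\,\mathbf 1[X^k_t=e]\;A^j_t\,\mathbf 1[w^j(X^j_t)>\mu]\le F\,P_j(\mu),$$
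where $F$ belongs to the task containing $e$.

*Proof.* Let $U(x)$ be the largest expected discount factor at robot $k$'s first visit to $e$, starting from $x$. Then $U(e)=1$, $U(x_0)\le F$, and $D_aU\ge0$ for both actions. Let $\tilde U$ be the optimal value function defining $P_j(\mu)$, so that $D_a\tilde U(x)\ge a\,\mathbf 1[w^j(x)>\mu]$.

By (A1), the product $\Phi_t=U(X^k_t)\tilde U(X^j_t)$ satisfies
$$\gamma^2\,\mathbb E[\Phi_{t+1}\mid\text{history and actions up to }t]\le\Phi_t-U(X^k_t)A^j_t\,\mathbf 1[w^j(X^j_t)>\mu].$$
Multiply by $\gamma^{2t}$, take expectations and sum. ∎

An unfinished robot that is not waiting takes the action $\pi_0(X_t)$. The count of such steps is $\lesssim\bar\Psi_k(0,H)$. This follows from Lemma 5(c) if the robot is light at zero, and from the trivial bound $H$ otherwise. The same argument bounds $P_k(0)$. By Lemma 3, both quantities sum over $k$ to $O(Z)$.

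Since $\sum_{t<T}\gamma^t\le2\sum_{t<T}\gamma^{2t}$ for every $T$, it follows that
$$J(\pi^I)\lesssim Z+\sum_kW_k. \tag{8}$$
Put $u=\min\{L,H\}$. Each waiting step coincides with $M$ active steps of other robots. Using $\sum_jP_j(0)\lesssim Z$, Lemma 8 and (4), we obtain
$$W_k\lesssim u,\qquad W_k(e)\lesssim Fu. \tag{9}$$

Given $\lambda$, call a state *urgent* if its index exceeds $\lambda$ and it is either a fault state or a normal state with $\ell_0>(1+\lambda)\ell_1$.

**Lemma 9.** Let $\sqrt L\le\lambda\le H$. The total waiting in urgent states, over all robots light at $\lambda$, is $\lesssim Z\sqrt{H/\lambda}$.

*Proof.* Let $k$ be light at $\lambda$, and let $j\ne k$. For an urgent state $x$ of robot $k$, put
$$I_{kj}(x)=\mathbb E\sum_t\gamma^{2t}\,\mathbf 1[X^k_t=x,\ A^k_t=0]\,A^j_t,$$
and let $I_{kj}$ be the sum over urgent states. The quantity to be bounded is $M^{-1}\sum_{k,j}I_{kj}$.

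In every step contributing to $I_{kj}$, robot $j$ has index above $\lambda$. By the definition of $P_j$ and Lemma 8, for $0\le\mu\le\lambda$,
$$I_{kj}\le P_j(\mu),\qquad I_{kj}(e)\le FP_j(\mu). \tag{10}$$

For a second estimate, split the waiting at $x$ into maximal runs of consecutive steps. A run begins on entry to $x$, or just after an active step at $x$. By (4), the count of run beginnings is at most $F+Fd$ at $e$, and at most $1+F+\ell_1$ at $z$. Applying Lemma 6 to robot $j$ on each run gives
$$I_{kj}(e)\lesssim Fd\,H/\lambda,\qquad I_{kj}(z)\lesssim(\ell_1+F)H/\lambda. \tag{11}$$

Let $\lambda\le y\le H$. Lemma 4 and the definition of urgency give, for the tasks of robot $k$,
$$\lambda F\le F\min\{\lambda d,y\}\le2\psi(\lambda,y),\qquad \lambda\ell_1\le\psi(\lambda,y)\ \text{ if $z$ is urgent}. \tag{12}$$

We claim that each robot $j$ has a price $\mu\in[\lambda^2/H,\lambda]$, independent of $k$, for which
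$$\lambda^2I_{kj}\lesssim\bar\Psi_j(\mu,H)\,\bar\Psi_k(\lambda,y),\qquad\text{where } y=\lambda^2/\mu\in[\lambda,H]. \tag{13}$$

**Case I: $j$ is light at $\lambda$.** Take $\mu=y=\lambda$. If $\Psi_k(\lambda,\lambda)\ge\lambda$, use (7) and the first bound in (10). Otherwise (12) shows that $k$ has no urgent normal state, and that the sum of $F$ over its tasks is at most $2\Psi_k(\lambda,\lambda)/\lambda$. Now use (7) and the second bound in (10).

**Case II: $j$ is not light at $\lambda^2/H$.** Take $\mu=\lambda^2/H$ and $y=H$. Then $\bar\Psi_j(\mu,H)\ge H/(2c)$. By (5), urgent fault states satisfy $\lambda d\le c\min\{\lambda d,H\}$. So (11) and (12) give $\lambda^2I_{kj}\lesssim H\Psi_k(\lambda,H)$. Since $k$ is light, $\Psi_k(\lambda,H)=\bar\Psi_k(\lambda,H)$.

**Case III: neither holds.** By continuity, choose $\mu$ with $\Psi_j(\mu,H)=H/(2c)$. Then (7) gives $\lambda^2P_j(\mu)\lesssim Hy$, and hence $\lambda^2I_{kj}\lesssim Hy$. Also, (10) and (11) give
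$$\lambda^2I_{kj}(e)\lesssim HF\min\{\lambda d,y\},\qquad \lambda^2I_{kj}(z)\lesssim H\lambda(\ell_1+F).$$
Summing and using (12) gives $\lambda^2I_{kj}\lesssim H\Psi_k(\lambda,y)$. This proves (13).

Apply Lemma 3 to the two factors of (13), using independent optimal runs. Since $\mu\le\lambda$, $y\le H$ and $\mu y=\lambda^2$,
$$\begin{aligned}\lambda^2I_{kj}&\lesssim\mathbb E\big[\min\{\tau_j+\mu S_j,H\}\,\min\{\tau'_k+\lambda S'_k,y\}\big]\\
&\le\mathbb E\Big[\tau_j\tau'_k+\tau_j\min\{\lambda S'_k,H\}+\tau'_k\min\{\lambda S_j,H\}+\lambda^2\min\{S_j,\tfrac H\lambda S'_k\}\Big].\end{aligned}$$
The last expression does not involve $\mu$. Summing over all pairs and using Lemma 7,
$$\frac1M\sum_{k,j}I_{kj}\lesssim Z\Big(\frac L{\lambda^2}+\frac{\sqrt{L\lambda H}}{\lambda^2}+\sqrt{\frac H\lambda}\Big).$$
As $L\le\lambda^2$ and $\lambda\le H$, each term in the bracket is at most $\sqrt{H/\lambda}$. ∎

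**Lemma 10.** For any $\lambda\ge0$, consider all waiting by robots that are not light at $\lambda$, together with the waiting of light robots in non-urgent states. Its total is $\lesssim Z(1+\sqrt{\lambda y/L})$ with $y=H$. If all robots are safe, this holds with $y=u$.

*Proof.* By (6), it suffices to bound each robot's contribution by $O(\bar\Psi_k(\lambda,y))$. Since $W_k\lesssim u\le y$, a bound $O(\Psi_k(\lambda,y))$ is enough.

If $k$ is not light, then $\Psi_k(\lambda,y)\ge(y/H)\Psi_k(\lambda,H)\ge y/(2c)$, and (9) suffices.

Let $k$ be light. At a non-urgent fault state, (9), Lemma 5(a) and Lemma 4 give
$$W_k(e)\lesssim Fu\lesssim F\omega(\lambda,y)\lesssim\psi(\lambda,y).$$
At a non-urgent normal state, $W_k(z)\le\ell_0$ by (4). If $\ell_0\le(1+\lambda)\ell_1$, then $\ell_0\le\psi(\lambda,y)$. Otherwise $w(z)\le\lambda$, and Lemma 5(b) gives $\ell_0\le2c\,\psi(\lambda,H)$. This settles the case $y=H$.

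For a safe robot, $F_1=0$, so $\psi(\lambda,H)\le(1+\lambda)\ell_1$. The last bound then implies
$$\ell_0\le2c\min\{\ell_0,(1+\lambda)\ell_1\}\le2c\,\psi(\lambda,u),$$
which settles the case $y=u$. ∎

### D. Proof of Theorem 1

By (8) and $Z\le J^*$, it suffices to bound $Q=Z^{-1}\sum_kW_k$ by a constant times one plus each term of the minimum.

**The term $\kappa$.** By (9), $Q\lesssim KL/Z=\kappa$.

**The term $H^{1/2}\kappa^{-1/4}$.** If $L\le H^2$, apply Lemmas 9 and 10 with $\lambda=\sqrt L$. This gives
$$Q\lesssim1+H^{1/2}L^{-1/4}. \tag{14}$$
If $L>H^2$, take $\lambda=c\sqrt L>cH$. No state is active at this price, because $V_\lambda\le cH$. There are then no urgent states, and Lemma 10 alone gives (14). Now use $L\ge\kappa$.

**The term $H^{1/3}$.** If $L>H^{2/3}/2$, this follows from (14). Otherwise $L\le H/2$, and we claim that $W_k\lesssim\bar\Psi_k(L,L)$.

If $\Psi_k(L,L)\ge L$, the claim follows from (9). If not, every task has $\psi(L,L)<L<(1+L)\ell_1$. The minimum defining $\psi$ is then attained at $a=0$, so $\ell_0\le\psi(L,L)$. Also $\omega(L,L)=L$, so Lemma 4 gives $FL\le2\psi(L,L)$. Summing $W_k(z)\le\ell_0$ and $W_k(e)\lesssim FL$ over tasks proves the claim.

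By (6), $Q\lesssim1+\sqrt L\lesssim H^{1/3}$.

**The term $H^{1/4}$ for safe robots.** If $L\ge H$, this follows from (14). If $L<H$, apply Lemmas 9 and 10 with $\lambda=\sqrt H$ and $y=u=L$. Both lemmas give $O(ZH^{1/4})$. ∎
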